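# Stopping Rules for Convex Programs That Sample Only Objective Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stopping a sampling–based algorithm with a guarantee requires a lower bound on the optimal value. The usual constructions need sampled subgradients or sampled optimization problems. We determine, up to logarithmic factors, the cost of stopping when a simulation returns only independent, unbiased objective values in $[0,1]$. The objective is any continuous convex function on a known convex body in $\mathbb R^d$.

We give a test that uses $d^2(\log 2d)^{O(1)}\epsilon^{-2}\log(1/\alpha)$ samples, up to a constant factor, and accepts a candidate whose optimality gap exceeds $\epsilon$ with probability at most $\alpha$. The test receives an untrusted guess of the near–optimal region. It accepts with probability at least $1-\alpha$ if the guess is accurate and contains the candidate. For $\epsilon\le 1/(72d^3)$ and $\alpha\le1/8$, order $d^2\epsilon^{-2}\log(1/\alpha)$ samples are necessary on every convex body, even with a perfect guess.

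We also give an algorithm that needs no guess. Its expected sample size is $\mathcal O(d^2\epsilon^{-2}\log(3d/\epsilon)\log(1/\alpha))$, plus a polynomial in $d/\epsilon$ that does not depend on $\alpha$, when $\epsilon\le1/\ln(3d)$. Thus two is the exact exponent of the dimension as $\alpha\downarrow0$.

**Keywords:** Stopping Rules, Simulation Optimization, Convex Programming, Sample Complexity

## 1 Introduction

In many planning models, the cost of a decision can be observed only by simulating it. A sample mean of simulated costs estimates an upper bound on the optimal value. Knowing when to stop also requires a lower bound, which is a statement about all the decisions that were never simulated.

Morton [21] gave sample–size rules that control solution quality *a priori* for algorithms that supply estimates of both bounds. He closed by identifying the lower bound as the difficult part, and by suggesting that such rules could extend to other simulation–based algorithms.

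Lower bound estimates have since come from three sources: (i) solving sampled problems [4,11,19], (ii) averaging sampled subgradient inequalities [15], and (iii) combining objective values with structural knowledge. Only the third is available for a black–box simulation. It has been used to screen decisions [7], in discrete convex problems [26], and for Lipschitz objectives [27]. To our knowledge, its cost for general convex objectives has not been determined.

Finding an $\epsilon$–optimal point from noisy values at a fixed confidence level has been studied extensively. Sample sizes of order $\epsilon^{-2}$ times a polynomial in the dimension $d$ suffice, up to logarithms [2]. The exponent of $d$ was reduced to between three and four in [6,9], and a recent preprint takes it below three [28]. Shamir [24] proved a lower bound with exponent two, and Rajaraman and Han [23] report that the true exponent is strictly larger.

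Repeating any of these methods to reach confidence $1-\alpha$ multiplies its whole sample size by $\log(1/\alpha)$. Closer to our question, Lattimore [16] constructs sampling distributions that separate a given convex function from convex alternatives, at a cost of order $d^4$.

How many objective values does it take to check a proposed solution? How many does each additional digit of confidence cost? We show that, up to logarithms, the answer to both questions is $d^2/\epsilon^2$. For the first question, the algorithm must propose a near–optimal region along with its solution. The validity of the test does not depend on that region being correct.

The lower bound and two tests are developed in §2. In §3 the second test is built into a complete algorithm, and §4 summarizes the results and their limits.

## 2 Stopping Rules

Consider the problem

$$z^*=\min\{z(x):x\in\mathcal X\}.\tag{1}$$

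Here $\mathcal X\subset\mathbb R^d$ is a known convex body, i.e., a compact convex set with nonempty interior. The unknown function $z:\mathcal X\to[0,1]$ is continuous and convex, and $x^*$ denotes a minimizer.

A *sample* at $x\in\mathcal X$ is a random variable $Y\in[0,1]$ with mean $z(x)$, whose law given the past depends only on $x$. In particular, common random numbers are not available. An *instance* consists of $z$ and these laws. We count samples and do not count arithmetic.

The *gap* of $x$ is $z(x)-z^*$. A test is *$(\epsilon,\alpha)$–valid* if, on every instance, it accepts a candidate with gap greater than $\epsilon$ with probability at most $\alpha$.

Throughout, $0<\epsilon\le1$ and $0<\alpha\le1/2$. The Euclidean norm is $|\cdot|$. The vector $G$ is standard normal in $\mathbb R^d$, with density $\gamma$. The letters $C$ and $c$ denote positive universal constants, which may change between occurrences. Problem (1) is unaffected by affine changes of coordinates, and we make such changes freely.

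In §2.1 we bound the sample size from below. In §2.2 we match the bound, up to logarithms, at every confidence level. In §2.3 we give a second test, whose auxiliary input can be learned from polynomially many samples.

### 2.1 Stopping Rules: Necessary Sample Sizes

A better decision may lie at the end of a long, shallow valley that is barely visible near the candidate. The following family of valleys is, up to scaling, the one used by Bakhtiari, Lattimore, and Szepesvári [3] to bound an information ratio from below.

**Example 1** Let $R=4\sqrt d$ and $\epsilon\le1/(72d^3)$. By John's theorem [13], we may assume that $\mathcal X$ contains the ball of radius $R$ about the origin and lies in the ball of radius $dR$. Let $\rho^2=R^2+2$. For each unit vector $u$, define

$$z_0(x)=\tfrac12+\epsilon|x|^2,\qquad z_u(x)=z_0(x)-\epsilon\,(\rho-|x-Ru|)_+^2 .$$

These functions take values in $[1/4,3/4]$ on $\mathcal X$. Each $z_u$ is convex, since

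$$|x|^2-(\rho-|x-Ru|)_+^2=\sup\{2p\cdot x-|p|^2:\ |p-Ru|\ge\rho\}.$$

The points with gap at most $\epsilon$ for $z_0$ are those with $|x|\le1$. Because $\rho-R\le1/4$, these points satisfy

$$z_u(x)\ge\tfrac12+\epsilon\left(|x|^2-(|x|+\tfrac14)^2\right)\ge\tfrac12-\tfrac9{16}\epsilon .$$

On the other hand, $z_u(Ru)=\frac12-2\epsilon$. So every correct answer for $z_0$ is incorrect for every $z_u$. ■

**Theorem 1** *Let $\epsilon\le1/(72d^3)$ and $\alpha\le1/8$. Consider a sequential procedure that, on every instance, returns a point with gap greater than $\epsilon$ with probability at most $\alpha$. Suppose that on $z_0$, with Bernoulli samples, it returns a point with gap at most $\epsilon$ with probability at least $1/2$. Then its sample size $N$ on that instance satisfies*

$$EN\ge c\,\frac{d^2}{\epsilon^2}\ln\frac1\alpha .$$

**Proof**

Assume $EN<\infty$, and let $x_1,\dots,x_N$ be the sampled points. Consider the event that a point with $|x|\le1$ is returned. It has probability at least $1/2$ under $z_0$ and at most $\alpha$ under $z_u$.

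The relative entropy between Bernoulli laws with means $p,q\in[1/4,3/4]$ is at most $\frac{16}3(p-q)^2$. The chain rule and data processing inequality for relative entropy, applied as in [14], therefore give

$$\frac{16}3\,E\sum_{t=1}^N\left(z_0(x_t)-z_u(x_t)\right)^2\ \ge\ \frac12\ln\frac1\alpha-\ln2\ \ge\ \frac16\ln\frac1\alpha ,\tag{2}$$

where the expectation is under $z_0$.

Write $x=|x|e$ with $|e|=1$. Then

$$(\rho-|x-Ru|)_+\le\frac{(2+2R\,x\cdot u-|x|^2)_+}{R}\le\frac{2+R^2(e\cdot u)^2}{R}.$$

For $u$ uniform on the sphere, the mean of $(e\cdot u)^8$ is at most $105/d^4$. Hence, for every $x$, the mean over $u$ of $(z_0(x)-z_u(x))^2$ is at most $C\epsilon^2/d^2$. Averaging (2) over $u$ completes the proof. ■

**Remark 1** The procedure may be designed with full knowledge of $z_0$. So no untrusted auxiliary information can bring the cost of a valid test below this bound.

### 2.2 Stopping Rules: Trial Regions

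Let $\delta=\epsilon/20$. The test in this subsection receives a convex body $K\subset\mathcal X$, called the *trial region*, and a candidate $\hat x\in K$. We call $K$ *accurate* if

$$\{x\in\mathcal X:z(x)\le z^*+\delta\}\subset K\subset\{x\in\mathcal X:z(x)\le z^*+3\delta\}.\tag{3}$$

For example, suppose a continuous convex surrogate $\tilde z$ is within $\delta/2$ of $z$ on $\mathcal X$. Then $\{\tilde z\le\min\tilde z+2\delta\}$ is accurate.

We use one deep result from convex geometry. It is due to Bizeul and Klartag [5], who build on a mean width bound of E. Milman [20]. Write $\|x\|_K=\inf\{t>0:x\in tK\}$.

**Lemma 2** ([5]) *There is a universal constant $c_0$ with the following property. For every convex body $K\subset\mathbb R^d$, there are affine coordinates in which the origin is interior to $K$ and*

$$E\|G\|_K\cdot E\max_{x\in K}G\cdot x\le Cd\ln^{c_0}(2d).$$

Use these coordinates, scaled so that $E\|G\|_K=1/16$. Define

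$$D=K-K,\qquad h(v)=\max_{x\in D}v\cdot x,\qquad w=Eh(G)\le Cd\ln^{c_0}(2d).$$

Every $p$ in the polar of $K$ satisfies $|p|/\sqrt{2\pi}=E(p\cdot G)_+\le1/16$. Hence $\|\cdot\|_K$ is $\frac16$–Lipschitz, and $K$ contains the ball of radius 6. Also, $w\ge E|G\cdot x|$ for every $x\in D$. It follows that

$$h(v)\ge|v|,\qquad w\ge1,\qquad |x|\le2w\ \text{ for }x\in D.\tag{4}$$

We first turn objective values into cuts, by a variant of the one–point gradient estimator [8]. Let $\chi(g)$ be proportional to $(1-\max\{\|g\|_K,\|-g\|_K\})_+$, normalized so that $E\chi(G)=1$. The normalizing constant is at least $7/8$. So $\chi$ is even, vanishes outside $K$, and satisfies $0\le\chi\le2$ and $|\nabla\chi|\le1$ almost everywhere.

Define

$$F(m)=E\left[\chi(G)\,z\!\left(\tfrac{m+G}2\right)\right]\ \ (m\in\mathcal X),\qquad \bar U=\tfrac12\left(z(\hat x)+E[\chi(G)z(G)]\right).$$

The function $F$ is convex. Jensen's inequality and the convexity of $z$ give

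$$F(m)\ge z(m/2),\qquad F(x^*)\le\bar U-\tfrac12\left(z(\hat x)-z^*\right).\tag{5}$$

Extend $z$ by zero outside $\mathcal X$. Then $F(m)=\int z(x/2)\,(\chi\gamma)(x-m)\,dx$. This expression is continuously differentiable on $\mathbb R^d$, because $\chi\gamma$ is Lipschitz with compact support.

To *probe* $m$, draw $G$ and take a sample $Y$ at $(m+G)/2$. If $\chi(G)=0$, take no sample and put $Y=0$. Then

$$V=\chi(G)Y\quad\text{and}\quad\hat g=Y\left(\chi(G)G-\nabla\chi(G)\right)$$

are unbiased for $F(m)$ and $\nabla F(m)$, respectively.

Next we choose the probe points so that the average cut is tight for a tilted objective $F(m)-v\cdot m$. We use online linear optimization with normal smoothing [1]. Let $M=\mathcal X\cap28D$. For a sample size $n$, let

$$\Psi(S)=E\max_{m\in M}\,(S+\sqrt n\,G)\cdot m .$$

This function is smooth and convex, and its gradient lies in $M$.

The routine $\mathrm{Cut}(v)$ starts from $S_0=0$. For $t=1,\dots,n$, it probes $m_t=\nabla\Psi(S_{t-1})$, obtains $(V_t,\hat g_t)$, and sets $S_t=S_{t-1}+v-\hat g_t$. It returns the affine function

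$$\ell(x)=\frac1n\sum_{t=1}^n\left(V_t+\hat g_t\cdot(x-m_t)\right).$$

**Lemma 3** *Let $|v|\le1$. The following hold on every instance.*

*(i) For each fixed $y\in\mathcal X$, we have $\ell(y)\le F(y)+e(y)$, where $E|e(y)|\le(3|y|+170w)/\sqrt n$.*

*(ii) There is a random variable $\Gamma\ge0$ with $E\Gamma\le254w/\sqrt n$ such that*

$$\min_{x\in M}\left(\ell(x)-v\cdot x\right)\ge\min_{m\in M}\left(F(m)-v\cdot m\right)-\Gamma .$$

**Proof**

By convexity, the $t^{th}$ summand of $\ell(y)$ has conditional mean at most $F(y)$. By (4), its conditional root mean square is at most

$$2+3|y-m_t|\le3|y|+170w .$$

Let $e(y)$ be the average of the centered summands. These are martingale differences, which proves (i).

For (ii), the support function of $M$ is subadditive and at most $28h$. So for all $S$ and all $\sigma>0$,

$$E\Psi(S+\sigma G)-\Psi(S)\le\left(\sqrt{n+\sigma^2}-\sqrt n\right)28w\le\frac{14w\sigma^2}{\sqrt n}.\tag{6}$$

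Letting $\sigma\downarrow0$ shows that the trace of $\nabla^2\Psi$ is at most $28w/\sqrt n$. Since $\Psi$ is convex, the same bound holds for the operator norm.

Define

$$B_t(q)=\Psi(S_{t-1}+q)-\Psi(S_{t-1})-m_t\cdot q .$$

This function is convex, nonnegative, and zero at the origin. Hence it is nondecreasing along rays.

The increment $v-\hat g_t$ is the sum of $-Y\chi(G)G$ and $q=v+Y\nabla\chi(G)$. Here $0\le Y\chi(G)\le2$ and $|q|\le2$. Therefore

$$B_t(v-\hat g_t)\le\tfrac12B_t(-4G)+\tfrac12B_t(2q).$$

By (6), the conditional mean of $B_t(-4G)$ is at most $8w/\sqrt n$. By the Hessian bound, $B_t(2q)\le8w/\sqrt n$.

For $x\in M$, Jensen's inequality gives $S_n\cdot x\le\Psi(S_n)$. Telescoping yields

$$\sum_{t=1}^n(v-\hat g_t)\cdot(x-m_t)\le\Psi(0)+\sum_{t=1}^nB_t(v-\hat g_t)=:n\Gamma' .$$

Since $0\le\Psi(0)\le28w\sqrt n$, we have $\Gamma'\ge0$. The two bounds on $B_t$ above must be multiplied by the factor 28 in the definition of $M$: from (6) with $\sigma=4$, and from the Hessian bound with $|2q|\le4$, each is $28\cdot8w/\sqrt n=224w/\sqrt n$. Thus

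$$E\Gamma'\le(28+224)\,w/\sqrt n=252w/\sqrt n .$$

Finally, for $x\in M$,

$$\ell(x)-v\cdot x\ge\frac1n\sum_{t=1}^n(V_t-v\cdot m_t)-\Gamma' .$$

Take $\Gamma=\Gamma'+\left|n^{-1}\sum_t(V_t-F(m_t))\right|$. The second term has mean at most $2/\sqrt n$, and (ii) follows. ■

The error in Lemma 3(i) grows with $|y|$, which can be arbitrarily large. A single cut therefore cannot exclude a distant minimizer. The procedure in Figure 1 deals with this by feeding the residual of each cut, doubled, into the next tilt. Its parameters are

$$J=\lceil\log_2(400w)\rceil,\qquad n=\lceil CJ^2w^2/\delta^2\rceil,\tag{7}$$

with $C$ sufficiently large.

> **step 0** let $U$ be the average of $n$ independent copies of $\frac12(Y+\chi(G)Y')$, where $Y$ is a sample at $\hat x$ and $Y'$ is a sample at $G$ (omitted if $\chi(G)=0$);
>
> **step 1** draw a standard normal $G_0$ and let $v_1=\delta G_0/(40w)$; if $h(v_1)>\delta/2$ then *fail*;
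>
> **step 2** for $j=1,\dots,J$:
> - let $\ell_j=\mathrm{Cut}(v_j)$;
> - let $r_j$ be the shortest vector such that $h(r_j)\le\delta/4$ and $\ell_j(x)-v_j\cdot x+r_j\cdot x\ge U-7\delta$ for all $x\in\mathcal X$;
> - if there is no such vector then *fail*; otherwise let $v_{j+1}=2r_j$;
>
> **step 3** *pass*.

Figure 1: One run of the trial region test

**Theorem 4** *Make $\lceil23\ln(1/\alpha)\rceil$ independent runs of Figure 1, and accept $\hat x$ if at least three quarters of them pass. This test uses at most*

$$C\,\frac{d^2\ln^{2c_0+3}(2d)}{\epsilon^2}\,\ln\frac1\alpha$$

*samples. It is $(\epsilon,\alpha)$–valid for every trial region. If the trial region is accurate, the test accepts with probability at least $1-\alpha$.*

**Proof**

A run uses at most $(J+2)n$ samples, which gives the stated sample size. We show that a run passes with probability at least $0.9$ when $K$ is accurate, and at most $0.6$ when the gap exceeds $\epsilon$. Hoeffding's inequality then gives both error bounds.

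By (7), $|U-\bar U|\le\delta$ with probability at least $0.99$. Every tilt used satisfies $|v_j|\le h(v_j)\le\delta/2$, so Lemma 3 applies in every round, conditionally on the past.

*Suppose $K$ is accurate.* Then $\bar U$ and $F(0)$ are at most $z^*+3\delta$.

For $x\in\mathcal X$, put $t=\max\{1,(z(x)-z^*)/\delta\}$. By convexity and (3), both $x^*$ and $x^*+(x-x^*)/t$ lie in $K$. Since $K\subset D$, we obtain

$$\|x\|_D\le t+1\le2+(z(x)-z^*)/\delta .$$

Apply this at $x=m/2$ and use (5). Whenever $h(v)\le\delta/2$, it follows that

$$F(m)-v\cdot m\ge z^*-2\delta\qquad\text{for all }m\in\mathcal X.\tag{8}$$

By Markov's inequality, step 1 fails with probability at most $0.05$. By Lemma 3 and (7), with probability at least $0.96$ every round that is reached has $\Gamma\le\delta$ and $e(0)\le\delta$.

Consider such a round, and let $\psi(x)=\ell_j(x)-v_j\cdot x$. By (8), $\psi\ge z^*-3\delta$ on $M$. Also $\psi(0)\le z^*+4\delta$.

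If $x\in\mathcal X$ and $t=\|x\|_D>28$, then $x'=28x/t$ lies in $M$. Because $\psi$ is affine,

$$\psi(x)=\psi(x')+\left(\tfrac t{28}-1\right)\left(\psi(x')-\psi(0)\right)\ge z^*-3\delta-\tfrac\delta4t .$$

Hence, when $U\le\bar U+\delta$,

$$\min_{x\in\mathcal X}\ \max_{h(r)\le\delta/4}\left(\psi(x)+r\cdot x\right)=\min_{x\in\mathcal X}\left(\psi(x)+\tfrac\delta4\|x\|_D\right)\ge z^*-3\delta\ge U-7\delta .$$

The minimax theorem supplies $r_j$. The run therefore passes with probability at least $0.9$.

*Suppose the gap exceeds $\epsilon$, with $K$ arbitrary.* Put $y=x^*$. By (5), $F(y)<\bar U-10\delta$. Let $e_j$ be the error $e(y)$ of round $j$, and put $e_j=0$ if that round is not reached.

Assume that $U\ge\bar U-\delta$ and that the run passes. Evaluating the inequality of step 2 at $y$ gives

$$v_{j+1}\cdot y\ge2\left(v_j\cdot y+2\delta-e_j\right),\qquad j=1,\dots,J.$$

Therefore

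$$2^{-J}\,v_{J+1}\cdot y\ \ge\ v_1\cdot y+2\delta-\sum_{j=1}^J2^{1-j}|e_j| .\tag{9}$$

With probability at least $0.46$, we have $G_0\cdot y\ge|y|/10$, and then $v_1\cdot y\ge\delta|y|/(400w)$.

The sum in (9) has mean at most $2(3|y|+170w)/\sqrt n$. By (7) and Markov's inequality, it is at most $\delta+\delta|y|/(800w)$ with probability at least $0.99$.

If both events occur, the right side of (9) is at least $\delta+\delta|y|/(800w)$. But $|v_{J+1}|\le\delta/2$ and $2^J\ge400w$, so the left side is at most $\delta|y|/(800w)$. This is a contradiction. The run thus fails with probability at least $0.46-0.01-0.01>0.4$. ■

The test combines with the summable error schedule of Morton [21] to give a stopping rule.

**Corollary 5** *Let an arbitrary algorithm propose, in cycle $k$, a trial region $K_k$ and a candidate $x_k\in K_k$. Apply Theorem 4 at level $\alpha/(2k^2)$ with fresh samples, and let $T$ be the first cycle in which the test accepts. Then*

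$$P\{T<\infty,\ z(x_T)>z^*+\epsilon\}\le\alpha .$$

*If cycle $k$ is reached and $K_k$ is accurate, the rule stops there with conditional probability at least $1-\alpha/(2k^2)$.*

**Proof**

Apply Theorem 4 conditionally on the history of each cycle, and sum the error probabilities. ■

**Remark 2** The doubling in step 2 is in the spirit of the noisy power method [12], although no linear operator is involved. A minimizer better than the candidate forces each residual to retain the component of the tilt in its direction, up to sampling error. Both the initial component and the direction–dependent part of that error are proportional to $|x^*|$. For this reason neither a diameter nor a Lipschitz constant appears in the sample size.

### 2.3 Stopping Rules: Normal Designs

An accurate trial region may be expensive to learn. We now give a test whose auxiliary input is only a normal distribution. Its statistics are sample means from a single batch.

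Define

$$\eta=\frac\epsilon{64},\quad\lambda=\frac\eta d,\quad\tau=2\sqrt{\ln(64/\lambda)},\quad\kappa=\frac\lambda{32\tau},\quad L=\ln\frac{3d}\epsilon .$$

Note that $\kappa^{-2}\le Cd^2L/\epsilon^2$.

Let $\varphi=z$ on $\mathcal X$ and $\varphi=2$ elsewhere. An *observation* of $\varphi(x)$ is a sample at $x$ if $x\in\mathcal X$, and is the number 2 otherwise.

A *design* is a random vector $\xi=x_0+AG$ with $A$ invertible. Let $I$ be the indicator of $\{\xi\in\mathcal X\}$. The design is *admissible* if $EI\ge1/4$, which can be checked without sampling $z$.

The candidate of an admissible design is $\bar x=E[\xi\mid I=1]$. Write $\bar x=x_0+A\bar g$. The Cauchy–Schwarz inequality gives $|\bar g|\le2$.

Put

$$b=E[\varphi(\xi)G],\qquad H=E[\varphi(\xi)(GG^\top-\mathrm{Id})].$$

We call the design *balanced* if $|b|\le\kappa$ and $\|H-\lambda\,\mathrm{Id}\|\le\kappa$ in operator norm. These are approximate stationarity conditions of the kind used in Gaussian variational approximation [22]. Estimates of $b$ and $H$ also drive the second–order methods of [9,18]; see also [17].

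For a vector field $W$ on $\mathbb R^d$, write $\mathcal DW(g)=W(g)\cdot g-\operatorname{div}W(g)$.

**Lemma 6** *Let $\omega\ge0$ be a bounded $C^1$ function with bounded gradient. Let $y=x_0+Aq\in\mathcal X$, and put $W(g)=\omega(g)(q-g)$. Then*

$$E[\varphi(\xi)\,\mathcal DW(G)]\le E\left[\omega(G)\,I\,(z(y)-z(\xi))\right].$$

**Proof**

For $0<t<1$,

$$\varphi(\xi+t(y-\xi))-\varphi(\xi)\le t\,I\,(z(y)-z(\xi)).$$

This follows from convexity when $I=1$, and from $\varphi\le2$ when $I=0$. Multiply by $\omega(G)/t$ and take expectations.

Under the weight $\omega(G)$, the vector $G+t(q-G)$ has density

$$(1-t)^{-d}\,(\omega\gamma)\!\left(\frac{g-tq}{1-t}\right).$$

The derivative of this density at $t=0$ is $-\operatorname{div}(\gamma W)=\gamma\,\mathcal DW$. Let $t\downarrow0$ and apply dominated convergence. ■

Let $\theta$ be the odd function with $\theta'(t)=\min\{1,(2-|t|)_+\}$. For a unit vector $u$, define the weight

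$$\omega_u(g)=\tfrac12+\tfrac18\,\theta(u\cdot g/\tau)\in[\tfrac14,\tfrac34].$$

With $W_u(g)=\omega_u(g)(\bar g-g)$, define an intercept and a slope:

$$a(u)=E\left[\omega_u(G)\,I\,(z(\xi)-z(\bar x))+\varphi(\xi)\,\mathcal DW_u(G)\right],$$

$$s(u)=E\left[\varphi(\xi)\,\mathcal D(\omega_uu)(G)\right].$$

**Proposition 7** *Let the design be admissible.*

*(i) If the gap of $\bar x$ exceeds $\epsilon$, then there is a unit vector $u$ with $a(u)<-4\eta$ or $s(u)<0$.*

*(ii) If the design is balanced, then $a(u)\ge-2\eta$ and $s(u)\ge\kappa$ for every unit vector $u$.*

**Proof**

For (i), write $x^*=x_0+A(\bar g+ru)$ with $r>0$ and $|u|=1$. Lemma 6 gives

$$a(u)+r\,s(u)\le(z^*-z(\bar x))\,E[\omega_u(G)I]<-\epsilon/16=-4\eta ,$$

and (i) follows.

For (ii), let $a[\omega]$ denote the expression defining $a(u)$, with a general weight $\omega$ in place of $\omega_u$. It is linear in $\omega$. Lemma 6 with $y=\bar x$ shows that $a[1-\omega_u]\le0$. Using Jensen's inequality for the first term below, we obtain

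$$a(u)\ge a[1]=E[I(z(\xi)-z(\bar x))]+b\cdot\bar g-\operatorname{tr}H\ge-2\kappa-d(\lambda+\kappa)\ge-2\eta .$$

Now put $t=u\cdot G$. Then

$$\mathcal D(\omega_uu)(G)=\frac t2+\frac{t\,\theta(t/\tau)}8-\frac{\theta'(t/\tau)}{8\tau}.$$

This equals $t/2+(t^2-1)/(8\tau)$ when $|t|\le\tau$. Otherwise it differs from that expression by at most $(t^2+1)/(8\tau)$.

Since $0\le\varphi\le2$, the Cauchy–Schwarz inequality bounds the resulting error in $s(u)$ by

$$\frac1{4\tau}\sqrt{6\cdot2e^{-\tau^2/2}}\le\frac{e^{-\tau^2/4}}\tau=\frac\kappa2 .$$

Because $u^\top Hu\ge\lambda/2$, we conclude that

$$s(u)\ge\frac{b\cdot u}2+\frac{u^\top Hu}{8\tau}-\frac\kappa2\ge-\frac\kappa2+2\kappa-\frac\kappa2=\kappa .\qquad■$$

A *replication* consists of a draw of $G$, an observation of $\varphi(\xi)$, and a sample at $\bar x$. Substitute these for $\varphi(\xi)$, $z(\xi)$, and $z(\bar x)$ in the definitions of $a$ and $s$. Averaging over $n$ independent replications gives unbiased estimators $\hat a(u)$ and $\hat s(u)$.

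**Theorem 8** *For an admissible design, take*

$$n=\left\lceil C\kappa^{-2}\left(dL+\ln\tfrac1\alpha\right)\right\rceil\tag{10}$$

*replications, with $C$ sufficiently large. Accept $\bar x$ if $\hat a(u)\ge-3\eta$ and $\hat s(u)\ge\kappa/2$ for every unit vector $u$. This test is $(\epsilon,\alpha)$–valid. If the design is balanced, it accepts with probability at least $0.9$.*

**Proof**

In absolute value, a summand of $\hat s(u)$ is at most $2(1+|u\cdot G|)$. A summand of $\hat a(u)$ is at most

$$C\left(1+|u\cdot G|+|\bar g\cdot G|+\left||G|^2-d\right|\right).$$

Their subexponential norms are thus at most $C$ and $C\sqrt d$, respectively. Since $\kappa\le\eta/\sqrt d\le1$, Bernstein's inequality [25] gives, for each fixed $u$,

$$P\{|\hat a(u)-a(u)|>\eta/2\}+P\{|\hat s(u)-s(u)|>\kappa/4\}\le4e^{-cn\kappa^2}.\tag{11}$$

Validity follows by applying (11) to the single direction provided by Proposition 7(i).

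For the second assertion, each summand is Lipschitz in $u$ with constant at most $C(d+|G|^2)(1+|G|)$. By Markov's inequality, with probability at least $0.95$ both $\hat a-a$ and $\hat s-s$ are $Cd^{3/2}$–Lipschitz on the sphere.

The sphere has a net of mesh $c\kappa d^{-3/2}$ with at most $e^{CdL}$ points. By (10) and (11), with probability at least $0.95$ neither deviation in (11) occurs at any point of the net.

When both events hold, $|\hat a-a|\le\eta$ and $|\hat s-s|\le\kappa/2$ on the whole sphere. By Proposition 7(ii), the test then accepts. ■

**Remark 3** A false acceptance requires a large deviation in one particular direction, that of $x^*$. Control over all directions is needed only to make a correct acceptance likely. This is why $dL$ and $\ln(1/\alpha)$ are added in (10), rather than multiplied.

## 3 Application

We now solve (1) with no auxiliary input. Assume $\epsilon\le1/\ln(3d)$. Choose coordinates in which $\mathcal X$ contains the unit ball and lies in the concentric ball of radius $d$ [13].

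A balanced design is found by descent on the potential

$$Q(x_0,A)=E\varphi(x_0+AG)-\lambda\ln|\det A| .$$

For a unit vector $u$ and a step $t$, we use two kinds of move:

$$\text{shift: }x_0\mapsto x_0+tAu,\qquad\text{stretch: }A\mapsto A\left(\mathrm{Id}+(e^t-1)uu^\top\right).$$

The derivatives of $Q$ at $t=0$ are $b\cdot u$ and $u^\top Hu-\lambda$, respectively.

Each move alters the density of only one normal coordinate, and $0\le\varphi\le2$. So along either move, the first two derivatives of $E\varphi$ are bounded in absolute value by a universal constant $C_1\ge1$.

The algorithm is given in Figure 2.

> **step 0** let $k=1$;
>
> **step 1** let $x_0=0$ and $A=\mathrm{Id}/(4\sqrt d)$;
>
> **step 2** repeat at most $\lceil40C_1/\kappa^2\rceil$ times:
> - form sample means $\hat b$ and $\hat H$ from $\lceil C\kappa^{-2}(d+L)\rceil$ fresh observations;
> - if $|\hat b|\le\kappa/2$ and $\|\hat H-\lambda\,\mathrm{Id}\|\le\kappa/2$ then go to step 3;
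> - otherwise choose a move whose estimated derivative exceeds $\kappa/2$ in absolute value, and take a step of length $\kappa/(4C_1)$ in the estimated descent direction;
>
> **step 3** if the design is admissible, apply Theorem 8 at level $\alpha2^{-k}$; if the test accepts then stop and return $\bar x$;
>
> **step 4** let $k=k+1$ and go to step 1.

Figure 2: Sampling–based algorithm for problem (1)

**Theorem 9** *Let $\epsilon\le1/\ln(3d)$. On every instance, the algorithm of Figure 2 stops with probability one. The returned point has gap at most $\epsilon$ with probability at least $1-\alpha$. The total sample size $N$ satisfies*

$$EN\le C\,\frac{d^2L}{\epsilon^2}\ln\frac1\alpha+C\,\frac{d^5L^3}{\epsilon^4},\qquad L=\ln\frac{3d}\epsilon .\tag{12}$$

**Proof**

By Theorem 8, the probability of returning a point with gap greater than $\epsilon$ is at most $\sum_k\alpha2^{-k}=\alpha$.

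We next show that each cycle stops with probability at least $3/4$. For fixed $u$, the summands of $\hat b\cdot u$ and $u^\top\hat Hu$ have subexponential norm at most $C$. Apply Bernstein's inequality on a $\frac14$–net of the sphere with at most $9^d$ points, and take a union bound over the iterations of step 2. With probability at least $0.9$, every estimate in the cycle satisfies

$$|\hat b-b|\le\kappa/4,\qquad\|\hat H-H\|\le\kappa/4 .$$

Assume this event. Each chosen move then has a true derivative of the estimated sign and of size at least $\kappa/4$. It therefore lowers $Q$ by at least $\kappa^2/(32C_1)$, and changes $E\varphi$ by at most $\kappa/4$.

We claim that $E\varphi\le9/8$ throughout the cycle. The initial design leaves the unit ball with probability at most $1/16$, so initially $E\varphi\le17/16$.

Suppose $E\varphi\le9/8$ before a move. After the move, $E\varphi\le3/2$, so the new design is admissible. Bounding its density gives

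$$\frac14\le P\{\xi\in\mathcal X\}\le\frac{(2d)^d}{(2\pi)^{d/2}|\det A|},$$

and hence $|\det A|\le(4d)^d$. The term $\lambda\ln|\det A|$ thus exceeds its initial value by at most

$$\eta\ln(16d^{3/2})\le3\eta\ln(3d)\le\tfrac1{16}.$$

Since $Q$ has not increased, $E\varphi\le17/16+1/16=9/8$. This proves the claim.

The same estimates show that $Q$ can fall by at most $9/8$ in total. So at most $36C_1/\kappa^2$ moves are made, and step 2 ends through its exit test. The resulting design is admissible and balanced. By Theorem 8, the cycle stops with probability at least $0.9^2>3/4$.

Cycle $k$ is therefore reached with probability at most $4^{1-k}$. It uses at most

$$C\kappa^{-4}(d+L)+C\kappa^{-2}\left(dL+k+\ln\tfrac1\alpha\right)$$

samples. Summing over $k$ and using $\kappa^{-2}\le Cd^2L/\epsilon^2$ gives (12). ■

**Remark 4** Let $N^*(\mathcal X,\epsilon,\alpha)$ be the least worst–case expected sample size among procedures that return an $\epsilon$–optimal point with probability at least $1-\alpha$ on every instance. For every convex body $\mathcal X$ and every $\epsilon\le1/(72d^3)$, Theorems 1 and 9 give

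$$c\,\frac{d^2}{\epsilon^2}\le\liminf_{\alpha\downarrow0}\frac{N^*(\mathcal X,\epsilon,\alpha)}{\ln(1/\alpha)}\le\limsup_{\alpha\downarrow0}\frac{N^*(\mathcal X,\epsilon,\alpha)}{\ln(1/\alpha)}\le C\,\frac{d^2}{\epsilon^2}\ln\frac{3d}\epsilon .$$

This ratio is the usual measure of efficiency in fixed–confidence selection among finitely many alternatives [10].

## 4 Summary

We have shown how to construct the lower bound that a stopping rule needs from noisy objective values and convexity alone. With an accurate trial region, a solution can be certified with $d^2\epsilon^{-2}\log(1/\alpha)$ samples, up to powers of $\log(2d)$. An inaccurate region may prevent acceptance, but it does not affect validity. For $\epsilon\le1/(72d^3)$ and $\alpha\le1/8$, no valid test improves on this order by more than logarithmic factors. Without a trial region, the same order governs the whole optimization problem as $\alpha\downarrow0$, up to one factor of $\log(3d/\epsilon)$.

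These results have limits. The second term of (12) dominates unless $\alpha$ is very small, so Theorem 9 does not improve known solution methods at ordinary confidence levels. We have not determined the cost, at such levels, of testing a candidate without a trial region. The logarithmic gaps remain open. Finally, the constants are large, and we have neither analyzed running times nor tested the procedures numerically.
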